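# The Number Format Is the Loss: Least-Squares Boosting with Stochastic Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization is usually analysed as an error that a learning algorithm has to survive. Nock and Williamson (2019) suggested that in boosting, restricted arithmetic might instead regularize. We prove that it does, and we identify the regularized problem.

The algorithm is least-squares boosting with binary weak classifiers and a nearly optimal weak learner. Its scores are stored only in a finite number format, with stochastic rounding and saturation, and its constant step is below the spacing of the format. We attach an explicit strictly proper canonical loss to every format. If the step is small, and the sample is large relative to the inverse step and the complexity of the weak classifiers, long runs nearly minimize this loss over the convex hull of the weak classifiers. One bit gives the square loss, and power-of-two weights give the logistic loss in the limit.

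In fixed point, a $b$-bit word acts as an $\ell_1$ constraint of radius $2^b-1$. Take a VC class with dense span, one bit of headroom and a suitable step. On $m$ examples the algorithm is then Bayes consistent, uniformly over all numbers of rounds $T\ge m$, if $b\to\infty$ and $4^b\log m=o(m)$. On an explicit sequence of problems, $\frac12\log_2 m$ bits is, to first order, the threshold for never overfitting after round $m$.

## 1. Introduction

A learning algorithm is designed over the reals and run on a finite set of numbers. The usual way to reconcile the two is to show that the rounded computation stays close to the exact one. For boosting on noisy data this is a questionable target. A long exact run can fit the noise, and so the standard consistency theorems add a penalty or a stopping rule (Lugosi & Vayatis, 2004; Zhang & Yu, 2005; Bartlett & Traskin, 2007).

Nock & Williamson (2019) studied boosting under constraints on `quantization`, `encoding` and `operations`. Their theory gives conditions under which quantized weights do no harm. In their experiments, a few bits per weight sometimes beat double precision. They close by suggesting that the encoding of weights affects how long one can usefully boost, and that restricted arithmetic may be a regularizer, with a bearing on the debate about overfitting (Mease & Wyner, 2008).

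We take up this suggestion for least-squares boosting. The only change to the algorithm is that the score of each training example is stochastically rounded to a finite format after each step. There is no high-precision copy, no penalty, and no shrinking of earlier classifiers. Throughout, weak classifiers are binary, the weak learner is nearly optimal, and the step is constant and at most half the smallest gap of the format. We obtain the following.

(i) `encoding`: every format determines a loss, given by a closed formula. For small steps, large enough samples and long runs, the normalized ensemble nearly minimizes that loss over the convex hull of the weak classifiers (Theorem 5).

(ii) `quantization`: in fixed point, the word length is a regularization parameter. We prove a risk bound that does not deteriorate with the number of rounds, when the regression function stays away from the ends of the format (Theorem 6). For suitable weak classifiers, word lengths and steps, it yields consistency for all distributions without a stopping rule (Corollary 7). We also give problems on which the algorithm is safe below about $\frac12\log_2m$ bits and overfits at some round above it (Theorem 8).

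(iii) `operations`: in fixed point, the whole update is a saturating counter that is incremented or decremented on a coin toss.

The update is always the one derived from the square loss. Yet if the weights are stored as powers of two, the algorithm performs approximate $\ell_1$-constrained logistic regression.

§2 reviews related work and §3 gives definitions. §4 introduces the loss of a format, and §5 shows that boosting minimizes it. §6 treats generalization, §7 shows the harm done by too many bits, and §8 concludes. The main proofs are in the Supplementary Material (SM) after the references.

## 2. Related work

Stochastic rounding became a common training tool after Gupta et al. (2015). For convex problems, Li et al. (2017) prove convergence up to a floor proportional to the grid spacing. They also show that as the step vanishes, the stationary law of the iterates has a limit that does not concentrate. Yang et al. (2019) lower the floor by averaging, and remove it for quadratics, assuming that no overflow occurs. For boosting, Nock & Williamson (2019) require the quantization error to be dominated by the edge. Shi et al. (2022) round the gradients used to grow each tree and bound the error in split gains. These guarantees measure closeness to exact computation. In our regime the rounding error exceeds the step, overflow is essential, and the limit solves a different problem.

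Some regularizing effects of rounding are known. It lifts the smallest singular value of tall matrices (Dexter et al., 2024), and it adds a quantization error term to the modified loss of gradient descent (Ozkara et al., 2025). Wang & Mahoney (2026) derive scaling laws for it in random-feature regression. That bounded stochastic counters forget their past is classical in models of synapses (Amit & Fusi, 1994). We know of no earlier result that computes the objective of a rounded boosting algorithm, or derives its consistency from rounding.

Small-step boosting with early stopping is closely related to $\ell_1$ regularization (Rosset et al., 2004). Boosters that need no stopping have been built by explicitly averaging or shrinking the ensemble (Rogozhnikov & Likhomanenko, 2017; Zhou & Hooker, 2022), or by combining shrinkage with injected noise (Ustimenko & Prokhorenkova, 2021). The estimator that emerges here is of the constrained type studied by Lugosi & Vayatis (2004), although the algorithm never imposes a constraint on its coefficients.

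Our proofs borrow three ideas. Adaptivity is controlled by an information bound, in the spirit of Russo & Zou (2016). One Lyapunov function integrates $L_1$ distances to stationary solutions, following the entropies of Kružkov (1970) and the contraction principle of Crandall & Tartar (1980). The feedback between counters and weak learner is handled with dissipation inequalities, as in control theory (Willems, 1972; Angeli, 2006).

## 3. Definitions

▷ **Batch learning**: the sample is $(x_i,y_i)$, $i\in[m]$, with targets $y_i\in[-1,1]$. We identify a function with its vector of values on the sample, and write $\langle f,f'\rangle\doteq\frac1m\sum_if(x_i)f'(x_i)$. The norms $\|\cdot\|_1,\|\cdot\|_2$ are normalized in the same way. Population norms are written $\|\cdot\|_{L_1},\|\cdot\|_{L_2}$.

Weak classifiers form a class $\mathcal H$ of $\{-1,1\}$-valued functions, closed under negation and satisfying the usual measurability conditions. Its convex hull is $\mathrm{co}(\mathcal H)$. If $G_m$ is the largest number of labelings that $\mathcal H$ induces on $m$ points, we set

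$$\lambda\doteq\frac{\log(2G_m)}m .$$

Thus $\lambda\ge1/m$, and $\lambda=O(d\log m/m)$ in VC dimension $d$.

▷ **Formats and rounding**: a *format* is a set $\mathcal V=\{v_0<\dots<v_N\}$ with $v_0=-1$ and $v_N=1$. Its gaps are $\Delta_k\doteq v_k-v_{k-1}$, and $\Delta\doteq\min_k\Delta_k$. The *regular* format has all gaps equal to $2/N$. It is $b$-bit fixed point when $N=2^b-1$.

For $z\in[-1,1]$, the stochastic rounding $\mathrm{SR}(z)$ is one of the two elements of $\mathcal V$ enclosing $z$, drawn so that its mean is $z$. Values outside $[-1,1]$ saturate to the nearer end. Different calls use independent randomness.

▷ **Links and losses**: let $g$ be a continuous increasing bijection of $[-1,1]$. Put

$$\Phi(\theta)\doteq\int_0^\theta g,\qquad \ell(y,\theta)\doteq\Phi(\theta)-y\theta .\tag{1}$$

The function $\theta\mapsto\mathbb E[\ell(Y,\theta)]$ is strictly convex and is minimized where $g(\theta)=\mathbb E[Y]$. For labels $\pm1$, it is the convex surrogate of a strictly proper canonical loss, with class probability estimate $(1+g(\theta))/2$ (Reid & Williamson, 2010). We call $g$ the inverse link.

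## 4. The loss of a format

**Definition 1** *For $\theta\in[-1,1]$, let $\pi(\theta)$ be the law on $\{0,\dots,N\}$ with $\pi_k(\theta)\propto(1+\theta)^k(1-\theta)^{N-k}$. The loss of the format $\mathcal V$ is (1) with*

$$g(\theta)\doteq\sum_{k=0}^Nv_k\,\pi_k(\theta).\tag{2}$$

*Its empirical risk is $R_{\mathcal V}(f)\doteq\frac1m\sum_i\ell(y_i,f(x_i))$.*

**Lemma 2** *The function $g$ is a rational, strictly increasing bijection of $[-1,1]$. It is odd if $\mathcal V=-\mathcal V$.*

Indeed, $g(\pm1)=\pm1$ and $\pi_k(\theta)\propto e^{2k\,\mathrm{artanh}\,\theta}$. So for $K\sim\pi(\theta)$ and $|\theta|<1$,

$$g'(\theta)=\frac{2\,\mathrm{Cov}(v_K,K)}{1-\theta^2}>0.\tag{3}$$

Oddness follows from $\pi_k(-\theta)=\pi_{N-k}(\theta)$.

**Example 3** *With one bit, $g(\theta)=\theta$, which gives the square loss. With $\mathcal V=\{-1,0,1\}$, $g(\theta)=4\theta/(3+\theta^2)$. For regular formats $\pi_k(\theta)\propto e^{Nv_k\mathrm{artanh}\,\theta}$, so Riemann sums give*

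$$g(z/N)\to\mathcal L(z)\doteq\coth z-1/z\qquad(N\to\infty).\tag{4}$$

*The natural predictor is thus $Nf$, which ranges over an $\ell_1$ ball of radius $N$ when $f\in\mathrm{co}(\mathcal H)$. The limit $\mathcal L$ approaches $\pm1$ at rate $1/|z|$, like the inverse link of the Q-loss of Nock & Williamson (2019).*

**Example 4** *Let $\mathcal V$ consist of $\pm1$ and $\pm(1-2^{-j})$ for $1\le j<L$. Then*

$$|g(\theta)-\tanh(L\,\mathrm{artanh}\,\theta)|\le1/L.\tag{5}$$

*Hence for $y=\pm1$ and $L\to\infty$, $L\,\ell(y,z/L)\to\log(1+e^{-2yz})-\log2$, which is the logistic loss.*

To check (5), note that $\mathbb E[\mathrm{sign}(v_K)]=\tanh(L\,\mathrm{artanh}\,\theta)$, so the difference is at most $\mathbb E[1-|v_K|]$. The $j$-th symmetric pair of values has probability proportional to $\cosh((2j-1)\,\mathrm{artanh}\,\theta)$, which is nondecreasing in $j$. Chebyshev's sum inequality gives $\mathbb E[1-|v_K|]\le\frac1L\sum_j2^{-j}\le 1/L$.

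## 5. Boosting ensembles

**Algorithm 1** ROUNDBOOST

> **Input** sample, format $\mathcal V$, step $\delta$, number of rounds $T$;
>
> Step 1: pick any initial scores $s_0\in\mathcal V^m$;
>
> Step 2: **for** $t=0,\dots,T-1$
>
> &emsp;Step 2.1: let $h_t\leftarrow\mathrm{WL}(y-s_t)$;
>
> &emsp;Step 2.2: **for** $i\in[m]$, let $s_{t+1,i}\leftarrow\mathrm{SR}(s_{t,i}+\delta h_t(x_i))$;
>
> **Return** $H_T\doteq\delta\sum_th_t$.

We write $f_T\doteq H_T/(\delta T)\in\mathrm{co}(\mathcal H)$ for the normalized ensemble, and make two assumptions.

**(S)** $0<\delta\le\Delta/2$.

**(W)** The weak learner returns $h_t\in\mathcal H$ with $\langle h_t,y-s_t\rangle\ge\max_{h\in\mathcal H}\langle h,y-s_t\rangle-\delta$.

Under (S), a score moves to its neighbour in the direction $h_t(x_i)$ with probability $\delta/\Delta_k$, where $\Delta_k$ is the gap crossed. If there is no such neighbour, the move is *blocked*.

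For labels $\pm1$, put $w_i\doteq(1-y_is_i)/2\in[0,1]$. Then $y_i-s_i=2w_iy_i$, so the weak learner seeks a large edge for the weights $w$. Step 2.2 rounds the square-loss mirror update $w_i-\delta y_ih_t(x_i)/2$. ROUNDBOOST is therefore the square-loss, constant-step counterpart of the stochastically quantized booster of Nock & Williamson (2019). In Example 4, $\min\{w_i,1-w_i\}$ is zero or a power of two.

**Theorem 5** *There is an absolute constant $C$ such that under (S) and (W), for every format, sample and $T\ge1$,*

$$\mathbb E[R_{\mathcal V}(f_T)]-\min_{f\in\mathrm{co}(\mathcal H)}R_{\mathcal V}(f)\le C\left(\frac\delta\Delta+\frac\lambda\delta+\frac1{\delta T}\right)^{1/8}.$$

(proof in SM, Sections A and B) No assumption is made on the data, and no positive edge is required. For a fixed format and VC class, take $\delta=\sqrt{\lambda\Delta}$ and any $T\ge m$. The bound is then $O((\lambda/\Delta)^{1/16})$, which vanishes as $m$ grows. Fine formats need large samples: Example 4 needs $2^L\lambda\to0$.

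Here is why (2) appears. Suppose that the votes on an example were independent, with mean $\theta$. Its score would cross gap $k$ upwards with probability $(1+\theta)\delta/(2\Delta_k)$ and downwards with probability $(1-\theta)\delta/(2\Delta_k)$. The gaps and the step cancel, so the stationary law would be $\pi(\theta)$ and the mean residual would be $y-g(\theta)$. The actual votes are neither independent nor stationary, since they react to every rounding error. The work in the proof is to show that this feedback cannot sustain a bias or an oscillation.

Since $s_0$ is arbitrary, the theorem applies to every stretch of $T$ consecutive rounds. Late parts of the ensemble solve the same problem as early parts. If WL is a fixed function of the residuals, then $(s_t)$ is a finite Markov chain, so $f_T$ converges almost surely. The upper bounds in this paper then hold for the limit too.

## 6. Boosting without stopping

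Let the sample now be drawn i.i.d. from the law of $(X,Y)$, with $|Y|\le1$ and $\mu(x)\doteq\mathbb E[Y\mid X=x]$. For regular formats, a second argument gives much better rates.

**Theorem 6** *Suppose that the format is regular, (S) and (W) hold, and $|\mu|\le\beta<1$. There is a constant $C_\beta$, depending only on $\beta$, such that for all $N,m,T\ge1$,*

$$\mathbb E\|g(f_T)-\mu\|_{L_2}^2\le C_\beta\,N\left(\inf_{f\in\mathrm{co}(\mathcal H)}\|f-g^{-1}(\mu)\|_{L_1}+\delta+\frac\lambda\delta+\frac1{\delta T}\right).$$

(proof in SM, Section C) Suppose that $N\sqrt\lambda\le1$, and take $\delta=\sqrt\lambda$ and any $T\ge m$. The bound is an approximation error plus $O(N\sqrt\lambda)$. This is the usual estimation error for explicit risk minimization over an $\ell_1$ ball of radius $N$.

For classification, we feed the algorithm the labels divided by two. This reserves one bit of headroom and makes $\beta=1/2$ valid for every distribution. Let $\mathrm{exc}(T)$ denote the expected test error of $\mathrm{sign}(H_T)$ minus the Bayes error.

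**Corollary 7** *Run ROUNDBOOST under (W), with halved labels, the regular $b$-bit format and $\delta=\sqrt\lambda$. For every distribution,*

$$\sup_{T\ge m}\mathrm{exc}(T)\to0\qquad(m\to\infty)$$

*in each of the following cases:*

*(i) $\mathcal H$ is a fixed VC class whose span is dense in $L_1$ of every law of $X$, $b\to\infty$, and $4^b\log m=o(m)$;*

*(ii) $X\in\mathbb R^d$, $b=1$, and $\mathcal H$ consists of the axis-parallel decision trees with at most $k$ leaves, where $k\to\infty$ and $k\log m=o(m)$.*

(proof in SM, Section C) Halfspaces in $\mathbb R^d$ satisfy (i). In (ii), the state kept for each example is a single bit.

## 7. More bits, worse boosting

We now show that low precision is responsible for this behaviour. Let $m$ be a power of two, and let $X$ be uniform on $\{-1,1\}^n$ with $2^n=4m$. The label is independent of $X$ and equals $1$ with probability $2/3$. The class $\mathcal H$ consists of the parities and their negations, so it contains the Bayes classifier, which is constant. Labels are halved, the weak learner is exact, and scores start at a representable value nearest to $0$.

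**Theorem 8** *On these problems, the following hold as $m\to\infty$.*

*(i) For regular formats with $N(\delta+\frac{\log m}{m\delta})\to0$, we have $\sup_{T\ge m}\mathrm{exc}(T)\to0$. Such steps exist whenever $N^2\log m=o(m)$.*

*(ii) For regular formats with $N^2/m\to\infty$ and any steps satisfying (S), we have $\sup_{T\ge m}\mathrm{exc}(T)\ge1/144-o(1)$.*

*(iii) In exact arithmetic, that is with $s_t=H_t$, and with $\delta=m^{-2/3}$, we have $\inf_{T\ge m^{4/3}}\mathrm{exc}(T)\ge1/48-o(1)$.*

(proof in SM, Section D) Parts (i) and (ii) place the threshold at $b=\frac12\log_2m-O(\log\log m)$. The step in (iii) satisfies (i) for all $N\le m^{1/4}$. So with the same data, weak learner, step and number of rounds, the lossless algorithm overfits and the rounded one approaches the Bayes error.

## 8. Discussion and Conclusion

For least-squares boosting with small steps and stochastic rounding, choosing a format is a statistical decision. The positions of the representable numbers set the loss. In fixed point, their count sets the strength of the regularization, and a short word can replace the stopping rule.

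The results have limits. The proofs use the additive update and a constant step, so they do not cover the Q-loss update or AdaBoost. The bounds need $\delta\gg\lambda$, and we do not know whether this is necessary. The exponent $1/8$ in Theorem 5 is unlikely to be the best possible. The problems in Theorem 8 change with $m$, and part (ii) exhibits overfitting at some round without describing the limit $T\to\infty$. The main open question is whether nonlinear mirror updates also minimize a loss once rounded, or whether they can oscillate.

# Supplementary Material

The positive constants $c,C$ may change from line to line. They are absolute in Section B and depend only on $\beta$ in Section C.

## A. Conditioning on the weak classifiers

We describe a law on $\mathcal V$ by its distribution function $F_k\doteq\mathbb P[s<v_k]$ for $k\in[N]$, with $F_0\doteq0$ and $F_{N+1}\doteq1$. Sums over $k$ range over $[N]$. Define

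$$\|F\|\doteq\sum_k\Delta_k|F_k|,\qquad\sigma(F)\doteq1-\sum_k\Delta_kF_k,$$

$$J_k(F,u)\doteq\frac{1+u}2F_{k-1}+\frac{1-u}2F_{k+1}-F_k .$$

The mean of the law is $\sigma(F)$. Let $\Pi(\theta)$ be the distribution function of $v_K$ for $K\sim\pi(\theta)$. Then $\sigma(\Pi(\theta))=g(\theta)$. Also $J_k(\Pi(\theta),\theta)=0$, because $(1+\theta)\pi_{k-1}=(1-\theta)\pi_k$.

Fix the sample. The *transcript* $\mathsf h$ is the whole array $(h_t(x_i))_{t<T,\,i\in[m]}$. For example $i$, let $u_t\doteq h_t(x_i)$, let $F^t$ be the distribution function of $s_{t,i}$ given $\mathsf h$, and let $\bar s_t\doteq\sigma(F^t)$. We usually omit the index $i$. The inequality in (W) against a fixed competitor is affine in $s_t$, so conditioning gives

$$\langle h_t-f,\;y-\bar s_t\rangle\ge-\delta\qquad\text{for all }f\in\mathrm{co}(\mathcal H).\tag{6}$$

Conditioning distorts the rounding probabilities, but only slightly on average.

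**Lemma 9** *Let $\bar\Delta\doteq\max_k\Delta_k$. There are numbers $I_t\ge0$, depending on $i$ and $\mathsf h$, whose average over $i$ and $t$ has expectation at most $\lambda$, such that*

$$\Delta_k(F_k^{t+1}-F_k^t)=\delta J_k(F^t,u_t)+\varepsilon_k^t,\qquad e_t\doteq\sum_k|\varepsilon_k^t|\le\sqrt{2\delta\bar\Delta I_t}+2\bar\Delta I_t .$$

**Proof.** Put $p_k\doteq\delta/\Delta_k$. Implement rounding with independent uniform variables $U_{t,i}$, so that a move across gap $k$ occurs when $U_{t,i}\le p_k$. Given $\mathsf h$, the law of $U$ has density at most $1/\mathbb P[\mathsf h]$. Its relative entropy from the uniform law is therefore at most $\log(1/\mathbb P[\mathsf h])$, whose expectation is at most $T\log G_m\le mT\lambda$.

Fix $\mathsf h,t,i$. A move across gap $k$ starts at $v_{k-1}$ if $u_t=1$, and at $v_k$ otherwise. Let $\nu_k$ be the conditional probability of this starting value, and let $\tilde p_k$ be the conditional probability of moving from it. With $\mathrm{kl}$ the binary relative entropy, set

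$$I_t\doteq\sum_k\nu_k\,\mathrm{kl}(\tilde p_k\|p_k).$$

Expand the relative entropy of $U$ by the chain rule, in time order. With $\mathsf h$ fixed, $s_{t,i}$ is a function of the earlier uniform variables. By convexity and data processing, the term for $(t,i)$ is at least $I_t$. This bounds the average of the $I_t$.

Counting the mass that crosses gap $k$ gives the recursion, with $|\varepsilon_k^t|=\nu_k\Delta_k|\tilde p_k-p_k|$. The inequality $\mathrm{kl}(\tilde p\|p)\ge(\tilde p-p)^2/(2\max\{p,\tilde p\})$ implies $|\tilde p-p|\le\sqrt{2p\,\mathrm{kl}}+2\,\mathrm{kl}$. Since $\sum_k\nu_k\le1$, Cauchy–Schwarz gives the bound on $e_t$. ∎

The arguments below are deterministic once $\mathsf h$ is fixed. Expectations are taken at the end.

## B. Proof of Theorem 5

For $F\in[0,1]^N$ and $u,s\in[-1,1]$, define

$$S(F)\doteq\frac12\int_{-1}^1\|F-\Pi(\theta)\|\,d\theta,\qquad\Gamma(u,s)\doteq\max_{|\theta|\le1}\{\Phi(u)-\Phi(\theta)-s(u-\theta)\}.$$

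The function $S$ takes values in $[0,2]$ and is 1-Lipschitz for $\|\cdot\|$. The Fenchel gap $\Gamma$ is nonnegative, and vanishes when $s=g(u)$.

**Lemma 10** *Let $F$ be a distribution function, $|u|\le1$ and $0<\tau\le\Delta$. Put $F'_k\doteq F_k+\tau J_k(F,u)/\Delta_k$, $s\doteq\sigma(F)$ and $s'\doteq\sigma(F')$. Then*

$$S(F')-S(F)\le u(s'-s)-\frac\tau{16}\Gamma(u,s')^2+\frac{\tau^2}\Delta .$$

**Proof.** Fix $\theta<u$. Put $D\doteq F-\Pi(\theta)$ and $D'\doteq F'-\Pi(\theta)$, both zero at indices $0$ and $N+1$. Since $J_k(\Pi(\theta),\theta)=0$,

$$\Delta_kD'_k=(\Delta_k-\tau)D_k+\tau\tfrac{1+\theta}2D_{k-1}+\tau\tfrac{1-\theta}2D_{k+1}-\tfrac{\tau(u-\theta)}2(F_{k+1}-F_{k-1}).$$

Sum over $A\doteq\{k:D'_k>0\}$, and bound each entry of $D$ by its positive part. This gives

$$\|[D']_+\|\le\|[D]_+\|-\frac{\tau(u-\theta)}2\sum_{k\in A}(F_{k+1}-F_{k-1}).\tag{7}$$

We claim that the last sum is at least $\max_k[D'_k]_+-\tau/\Delta$. This is clear if $A$ is empty. Otherwise, let $l$ maximize $D'_k$, and let $j$ be the least index with $\{j,\dots,l\}\subseteq A$. All terms of the sum are nonnegative, and those from $j$ to $l$ add up to at least $F_{l+1}-F_{j-1}$. Now $F'_l$ is a convex combination of $F_{l-1},F_l,F_{l+1}$, so $F_{l+1}\ge F'_l$. Also $D'_{j-1}\le0$, so

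$$F_{j-1}\le\Pi_{j-1}(\theta)+\tau/\Delta\le\Pi_l(\theta)+\tau/\Delta.$$

The claim follows.

Since $\sum_k\Delta_k=2$ and $\sum_k\Delta_kD'_k=g(\theta)-s'$, we have $\max_k[D'_k]_+\ge\frac12[g(\theta)-s']_+$. Write $\chi(\theta)\doteq[\mathrm{sign}(u-\theta)(g(\theta)-s')]_+$. Then (7) yields

$$\|[D']_+\|-\|[D]_+\|\le-\frac\tau4|u-\theta|\chi(\theta)+\frac{\tau^2}{2\Delta}|u-\theta| .$$

By reflection, the same bound holds for the negative parts when $\theta>u$.

Use $\|D\|=2\|[D]_+\|+s-g(\theta)$ for $\theta<u$, and $\|D\|=2\|[D]_-\|-s+g(\theta)$ for $\theta>u$, and likewise for $D'$. Integrating over $\theta$,

$$S(F')-S(F)\le u(s'-s)-\frac\tau4\int|u-\theta|\chi(\theta)\,d\theta+\frac{\tau^2}\Delta .$$

Finally, $\chi$ is supported on one side of $u$, is at most $2$, and has integral $\Gamma(u,s')$. Hence the last integral is at least $\Gamma(u,s')^2/4$. ∎

**Blocks.** Let $\epsilon\doteq\delta/\Delta+\lambda/\delta+1/(\delta T)$. The loss is 2-Lipschitz in $\theta$, so the excess risk is at most $4$ and we may assume $\epsilon\le1/16$. Put $n\doteq\lceil\sqrt{\Delta/\delta}\rceil$ and $\tau\doteq n\delta$. Then

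$$\delta/\tau\le\sqrt\epsilon,\qquad\tau/\Delta\le2\sqrt\epsilon\le1/2,\qquad\tau\le1,\qquad n/T\le\epsilon .$$

Cut the run into blocks of $n$ rounds. Consider one block, renumber its rounds from $0$, and let $\bar h$ be the average of its classifiers. For each example, freeze the coefficients at the start of the block:

$$\tilde F_k^t\doteq F_k^0+\frac\delta{\Delta_k}\sum_{t'<t}J_k(F^0,u_{t'}).$$

As $J_k$ is affine in $u$, $\tilde F^n$ is the vector $F'$ of Lemma 10 for $F=F^0$ and $u=\bar h(x_i)$.

Let $e\doteq\sum_{t<n}e_t$. For distribution functions $F,G$, we have $\sum_k|J_k(F,u)|\le1$ and $\sum_k|J_k(F,u)-J_k(G,u)|\le2\|F-G\|/\Delta$. For $t\le n$, Lemma 9 gives first $\|F^t-F^0\|\le\tau+e$, and then

$$\|F^t-\tilde F^t\|\le\frac{2\tau}\Delta(\tau+e)+e\le\frac{2\tau^2}\Delta+2e.\tag{8}$$

Let $r$ be $\delta$ plus the average over examples of the right-hand side of (8).

By telescoping, $-\sum_kJ_k(F^0,u)=au+a_0$, where

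$$a\doteq\tfrac12(1+F_N^0-F_1^0)\in[\tfrac12,1],\qquad a_0\doteq\tfrac12(F_N^0+F_1^0-1)\in[-\tfrac12,\tfrac12].$$

We regard $a,a_0$ as vectors indexed by examples, with products taken coordinatewise. For $\omega\in[0,\tau)$ put $h(\omega)\doteq h_{\lfloor\omega/\delta\rfloor}$. Let $\tilde s(\omega)$ start at $\bar s_0$ and have derivative $ah(\omega)+a_0$. Then $\tilde s(t\delta)=\sigma(\tilde F^t)$, and each coordinate of $\tilde s$ moves at speed at most $1$. So $\|\tilde s(\omega)-\bar s_{\lfloor\omega/\delta\rfloor}\|_1\le r$ by (8), and (6) gives

$$\langle h(\omega)-f,\;y-\tilde s(\omega)\rangle\ge-3r\qquad\text{for all }f\in\mathrm{co}(\mathcal H).\tag{9}$$

Let $\mathcal E(s)\doteq\max_{h\in\mathcal H}\langle h,y-s\rangle$ be the best edge. It is convex, and 1-Lipschitz for $\|\cdot\|_1$.

**Lemma 11** *In each block,* $\langle\bar h,\tilde s(\tau)-\tilde s(0)\rangle\le\mathcal E(\tilde s(0))-\mathcal E(\tilde s(\tau))+10\sqrt{r\tau}$.

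**Proof.** We use the following classical fact (Brézis, 1973, Theorems 3.1 and 3.2). For a finite convex function on a Euclidean space, a locally Lipschitz curve $z$ starts at any given point and has two properties almost everywhere: $-\dot z$ is a subgradient at $z$, and the function decreases along $z$ at rate $|\dot z|^2$.

Apply this to $\mathcal E(s)-\langle a_0/a,s\rangle$, with inner product $\langle s,s'/a\rangle$ and $z(0)=\tilde s(0)$. We obtain

$$\dot z=af+a_0,\qquad\frac d{d\omega}\mathcal E(z)=-\langle f,af+a_0\rangle,$$

where $f(\omega)$ maximizes $\langle\cdot,y-z(\omega)\rangle$ over $\mathrm{co}(\mathcal H)$. Let $\bar f$ be its average on $[0,\tau]$. Jensen's inequality gives

$$\tau\langle\bar f,a\bar f+a_0\rangle\le\mathcal E(z(0))-\mathcal E(z(\tau)).\tag{10}$$

By the optimality of $f(\omega)$ and by (9),

$$\frac12\frac d{d\omega}\Big\langle\tilde s-z,\frac{\tilde s-z}a\Big\rangle=\langle h-f,y-z\rangle-\langle h-f,y-\tilde s\rangle\le3r .$$

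So the vector $\tilde s(\tau)-z(\tau)=\tau a(\bar h-\bar f)$ has $\|\cdot\|_2$-norm at most $\sqrt{6r\tau}$.

Replacing $\bar f$ by $\bar h$ turns the left side of (10) into $\langle\bar h,\tilde s(\tau)-\tilde s(0)\rangle$. The change is $\langle\tau a(\bar h-\bar f),\bar h+\bar f+a_0/a\rangle\le3\sqrt{6r\tau}$. Replacing $z(\tau)$ by $\tilde s(\tau)$ changes the right side by at most $\sqrt{6r\tau}$. As $4\sqrt6<10$, the lemma follows. ∎

**End of the proof.** Let $\Psi_t$ be $\mathcal E(\bar s_t)$ plus the average of $S(F^t)$ over examples, so that $0\le\Psi_t\le4$. Let $\bar\Gamma$ be the average over $i$ of $\Gamma(\bar h(x_i),\tilde s_i(\tau))$. Average Lemma 10 over examples and add Lemma 11. Then use (8) to pass from $\tilde F^n$ to $F^n$, at a cost of $2r$. Since $\tau^2/\Delta\le r$, we get

$$\Psi_n-\Psi_0\le-\frac\tau{16}\bar\Gamma^2+3r+10\sqrt{r\tau}.\tag{11}$$

For every $f\in\mathrm{co}(\mathcal H)$, the definition of $\Gamma$ gives the first inequality below. The second follows by averaging (9) over $\omega$ and using $|\tilde s_i(\tau)-\tilde s_i(\omega)|\le\tau$:

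$$R_{\mathcal V}(\bar h)-R_{\mathcal V}(f)\le\bar\Gamma+\langle\bar h-f,\tilde s(\tau)-y\rangle\le\bar\Gamma+3r+2\tau.\tag{12}$$

Write $\mathbb A$ for the expectation of the average over complete blocks. These blocks cover at least half of the rounds. By Lemma 9, with $\bar\Delta\le2$,

$$\frac{\mathbb A[r]}\tau\le\frac\delta\tau+\frac{2\tau}\Delta+C\Big(\sqrt{\lambda/\delta}+\lambda/\delta\Big)\le C\sqrt\epsilon .$$

Summing (11) over blocks gives

$$\mathbb A[\bar\Gamma^2]\le C\left(\frac1{\delta T}+\epsilon^{1/2}+\epsilon^{1/4}\right)\le C\epsilon^{1/4}.$$

By (12) and $\tau\le4\sqrt\epsilon$, we get $\mathbb A[R_{\mathcal V}(\bar h)]-\min R_{\mathcal V}\le C\epsilon^{1/8}$. By convexity, the same bound holds for the ensemble formed by all complete blocks. The remaining rounds have weight at most $\epsilon$ in $f_T$, and change the risk by at most $4\epsilon$. ∎

## C. Proofs of Theorem 6 and Corollary 7

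The format is now regular. Call $\phi$ *moderate* if $|g(\phi)|\le(1+\beta)/2$. The moderate values form an interval. Write $\rho\doteq(1+\phi)/(1-\phi)$.

**Lemma 12** *We have $g'\le3N$ on $(-1,1)$. If $\phi\ge0$ is moderate, then $\rho^{N+1}\le C$, $\phi\le C/N$, $1-\phi\ge c$ and $g'(\phi)\ge cN$.*

**Proof.** By symmetry and continuity, take $\phi>0$. For $K\sim\pi(\phi)$, the variable $N-K$ is a truncated geometric variable. Hence $\mathbb E[N-K]\le1/(\rho-1)=(1-\phi)/(2\phi)$. By (3), $g'(\phi)=4\mathrm{Var}(K)/(N(1-\phi^2))$. For $\phi\le1/2$, use $\mathrm{Var}(K)\le N^2/4$. For $\phi>1/2$, use $\mathrm{Var}(K)\le N\,\mathbb E[N-K]$. Both give $g'\le3N$.

If $\phi$ is moderate, then $(1-\beta)/2\le1-g(\phi)\le2/(N(\rho-1))$. So $N(\rho-1)\le C$, which gives the bounds on $\rho$ and $\phi$. It follows that every $\pi_k(\phi)$ is at least $c/(N+1)$, so $\mathrm{Var}(K)\ge cN^2$. ∎

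Fix an example and a transcript, and define

$$\Xi(\phi)\doteq\frac1T\sum_{t<T}(u_t-\phi)(\bar s_t-g(\phi)).$$

The next lemma says that no sequence of votes makes this correlation appreciably negative.

**Lemma 13** *For every moderate $\phi$,*

$$\Xi(\phi)\ge\frac c{NT}\sum_{t<T}(\bar s_t-g(\phi))^2-\epsilon_i,\qquad\epsilon_i\doteq C\Big(\delta+\frac{1+\sum_tI_t}{\delta T}\Big).$$

**Proof.** By reflection and continuity, take $\phi>0$. Put

$$p\doteq N\delta/2\le1/2,\qquad\alpha\doteq\frac1{\rho^{N+1}-1},\qquad\gamma\doteq\frac{Np\phi}{1-\phi^2}.$$

Lemma 12 gives $\alpha\ge c$, $\alpha\asymp1/(N\phi)$ and $\alpha\gamma\asymp p$. Write $\Pi\doteq\Pi(\phi)$. For $0\le k\le N+1$, we have $Z_k\doteq\Pi_k+\alpha=\alpha\rho^k\asymp\alpha$.

For a distribution function $F$, let $z_k\doteq(F_k+\alpha)/Z_k$. Then $c\le z_k\le C$ and $z_0=z_{N+1}=1$. With $\varphi(z)\doteq z\log z-z+1$, define

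$$\Omega(F)\doteq\sum_kZ_k\varphi(z_k),\qquad d(F)\doteq\max_k|F_k-\Pi_k| .$$

The function $\Omega$ is convex. Since $0\le\varphi(z)\le(z-1)^2$, we have $0\le\Omega\le N/\alpha$. Its partial derivatives satisfy $|\partial_k\Omega(F)|=|\log z_k|\le d(F)/\alpha$. Write $d_t\doteq d(F^t)$.

*The undistorted step.* Let $F=F^t$, $u=u_t\in\{-1,1\}$ and $M_k\doteq(1-p)F_k+pF_{k-u}$. Put $\kappa\doteq1-p+p\rho^{-u}$ and $q\doteq p\rho^{-u}/\kappa$. Then $q(1-q)\ge cp$ and

$$(M_k+\alpha)/Z_k=\kappa\hat z_k,\qquad\hat z_k\doteq(1-q)z_k+qz_{k-u}.$$

Since $\log\kappa\le\kappa-1$,

$$\varphi(\kappa z)\le\kappa\varphi(z)+(\kappa z-1)\log\kappa .$$

Since $\varphi''\ge c$ on the range of the $z_k$,

$$\kappa Z_k\varphi(\hat z_k)\le(1-p)Z_k\varphi(z_k)+pZ_{k-u}\varphi(z_{k-u})-cp\alpha(z_k-z_{k-u})^2 .$$

Combine these inequalities and sum over $k$, using $\varphi(z_0)=\varphi(z_{N+1})=0$:

$$\Omega(M)-\Omega(F)\le\log\kappa\sum_k(M_k-\Pi_k)-cp\alpha\sum_k(z_k-z_{k-u})^2.\tag{13}$$

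Apply Cauchy–Schwarz to the increments of $z$, starting from $z_0$ if $u=1$ and from $z_{N+1}$ otherwise. The last sum is at least $\max_k(z_k-1)^2/N\ge cd_t^2/(\alpha^2N)$. So the last term of (13) is at most $-c\gamma d_t^2/N$.

For the first term of (13), we have $\sum_k(M_k-\Pi_k)=\frac N2(g(\phi)-\sigma(M))$ and $|\sigma(M)-\bar s_t|\le\delta$. Checking $u=\pm1$ shows that

$$\kappa-1=-\frac{2p\phi}{1-\phi^2}(u-\phi).$$

Also $\log\kappa=\kappa-1+O(p^2\phi^2)$, because $\kappa\ge1/2$, and $p\phi\le C\delta$. So for some $c_1>0$ depending only on $\beta$,

$$\frac{\Omega(M)-\Omega(F^t)}\gamma\le(u_t-\phi)(\bar s_t-g(\phi))-\frac{c_1}Nd_t^2+C\delta.\tag{14}$$

*The distortion.* Lemma 9 gives $\sum_k|F_k^{t+1}-M_k|\le\sqrt{2pI_t}+2I_t$. By convexity, using the gradient of $\Omega$ at $F^{t+1}$,

$$\frac{\Omega(F^{t+1})-\Omega(M)}\gamma\le Cd_{t+1}\Big(\sqrt{\frac{I_t}p}+\frac{I_t}p\Big)\le\frac{c_1}{2N}d_{t+1}^2+\frac{CI_t}\delta.\tag{15}$$

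The last step uses Young's inequality, $d_{t+1}\le1$ and $N/p=2/\delta$.

Add (14) and (15), and sum over $t$. The boundary terms $\Omega(F^0)/\gamma$ and $c_1d_T^2/(2N)$ are at most $C/\delta$. Since $|\bar s_t-g(\phi)|\le2d_t$, the lemma follows. ∎

**Proof of Theorem 6.** Let $\theta^*\doteq g^{-1}(\mu)$. For example $i$, put

$$\theta\doteq\theta^*(x_i),\quad\bar u\doteq f_T(x_i),\quad D\doteq|g(\bar u)-g(\theta)|,\quad\zeta\doteq\frac1T\sum_t\bar s_t-g(\theta).$$

The value $\theta$ is moderate. Let $\Theta\doteq\Xi(\theta)+\epsilon_i$. Lemma 13 and Jensen's inequality give $\zeta^2\le CN\Theta$.

Choose $\phi$ between $\theta$ and $\bar u$ with $|g(\phi)-g(\theta)|=(1-\beta)D/4$. It is moderate because $D\le2$. Lemma 12 gives $|\bar u-\phi|\ge D/(4N)$ and $|\phi-\theta|\le CD/N$. Expanding the definition of $\Xi$,

$$\Xi(\phi)=\Xi(\theta)-(\phi-\theta)\zeta-(\bar u-\phi)(g(\phi)-g(\theta)).$$

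Lemma 13 holds for all moderate values at once, so $\Xi(\phi)\ge-\epsilon_i$. Therefore

$$\frac{(1-\beta)D^2}{16N}\le\Theta+\frac{CD|\zeta|}N,$$

and so $D^2\le C(N\Theta+\zeta^2)\le CN\Theta$.

Next we average over examples. For any fixed $f\in\mathrm{co}(\mathcal H)$, (6) gives

$$\frac1m\sum_i\Xi_i(\theta^*(x_i))=\frac1T\sum_t\langle h_t-\theta^*,\bar s_t-\mu\rangle\le\delta+2\|f-\theta^*\|_1+\langle f_T-\theta^*,y-\mu\rangle .$$

Given the $x_i$, the variables $y_i-\mu(x_i)$ are independent and centred, with ranges of length $2$. So $\mathbb E\langle\theta^*,y-\mu\rangle=0$, and the sub-Gaussian maximal inequality gives $\mathbb E\max_{h\in\mathcal H}\langle h,y-\mu\rangle\le\sqrt{2\lambda}$. Lemma 9 bounds the expected average of the $\epsilon_i$. As $2\sqrt\lambda\le\delta+\lambda/\delta$, this proves the theorem with the empirical norm $\|g(f_T)-\mu\|_2^2$ on the left.

Finally, $z\mapsto(g(z)-\mu(x))^2$ is $12N$-Lipschitz on $[-1,1]$. The Rademacher average of $\mathrm{co}(\mathcal H)$ equals that of $\mathcal H$, which is at most $\sqrt{2\lambda}$. Symmetrization and contraction (Boucheron et al., 2013, Chapter 11) give

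$$\mathbb E\sup_{f\in\mathrm{co}(\mathcal H)}\big(\|g(f)-\mu\|_{L_2}^2-\|g(f)-\mu\|_2^2\big)\le24N\sqrt{2\lambda}.$$

This term is absorbed in the stated bound. ∎

**Proof of Corollary 7.** In both cases $N\sqrt\lambda\to0$, so (S) holds eventually. For $T\ge m$ we have $1/(\delta T)\le\lambda/\delta=\sqrt\lambda$. As $g$ is odd and increasing, $H_T$ and $g(f_T)$ have the same sign. With halved labels, a wrong sign at $x$ costs $2|\mu(x)|$, so

$$\mathrm{exc}(T)\le2\,\mathbb E\|g(f_T)-\mu\|_{L_1}.\tag{16}$$

It remains to show that the approximation term in Theorem 6 tends to zero.

In case (i), (4) and monotonicity give $Ng^{-1}(\mu)\to\mathcal L^{-1}(\mu)$ pointwise. These functions are uniformly bounded by Lemma 12, so the convergence holds in $L_1$. The sets $N\,\mathrm{co}(\mathcal H)$ increase to the span of $\mathcal H$, which is dense.

In case (ii), $g$ is the identity and $G_m\le(Cdm)^k$. The function $\mu$ is an $L_1$ limit of $[-1,1]$-valued functions that are constant on the leaves of a finite tree. Each of these is a convex combination of $\pm1$ labelings of that tree. ∎

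## D. Proof of Theorem 8

**Part (i).** Here $\mu=1/6$, so $g^{-1}(\mu)$ is a constant and belongs to $\mathrm{co}(\mathcal H)$. Also $\lambda\le\log(16m)/m$. Apply Theorem 6 and (16). For the last claim, take $\delta=\sqrt{\log m/m}$.

**Two facts.** Call an example *isolated* if its point occurs only once in the sample. This has probability at least $3/4$, so the expected number of isolated negative examples is at least $m/4$. Each point classified as negative adds $1/(12m)$ to the excess error.

Next, let $Q_x\doteq\sum_{i:x_i=x}(y_i-s_{t,i})$. By Parseval's identity, the edge $\eta_t\doteq\langle h_t,y-s_t\rangle$ satisfies

$$\eta_t\ge\frac1m\Big(\sum_xQ_x^2\Big)^{1/2}.\tag{17}$$

**Part (ii).** Put $T^*\doteq\lceil N^{1/2}m^{1/4}/\delta\rceil$. Since $\delta\le1/N$, we have $T^*\ge m$ eventually. Moreover $\delta T^*/\sqrt m\to\infty$ and $\delta T^*\Delta\to0$.

For an example whose move is not blocked, the expected change of $(y_i-s_{t,i})^2$ is $-2\delta h_t(x_i)(y_i-s_{t,i})+\delta\Delta$. For a blocked example the change is zero, while $-2\delta h_t(x_i)(y_i-s_{t,i})$ is positive. This last quantity equals $3\delta$ for a negative example blocked at $+1$. Let $b_t$ be the fraction of examples of that kind in round $t$. Summing over examples and rounds,

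$$\mathbb E\sum_{t<2T^*}\delta(2\eta_t+3b_t)\le\mathbb E\|y-s_0\|_2^2+2T^*\delta\Delta=\tfrac14+o(1).\tag{18}$$

So some $T\in[T^*,2T^*)$ has $\mathbb E[\eta_T]=o(m^{-1/2})$. By (17) and Cauchy–Schwarz,

$$\mathbb E\,\frac1m\sum_{i\text{ isolated}}|y_i-s_{T,i}|\le\sqrt m\;\mathbb E[\eta_T]=o(1).$$

Let $\xi_i$ be the sum of the rounding errors of example $i$ over its unblocked rounds before $T$. It is a sum of martingale differences, so $\mathbb E[\xi_i^2]\le T\delta\Delta=o(1)$. Let $B_i$ count the rounds before $T$ in which the example is blocked at $+1$. Then

$$H_T(x_i)\le s_{T,i}-s_{0,i}-\xi_i+\delta B_i .$$

Thus a negative example with $H_T(x_i)\ge0$ satisfies

$$\delta B_i+|s_{T,i}-y_i|+|s_{0,i}|+|\xi_i|\ge1/2.$$

By (18), the expected sum of $\delta B_i$ over negative examples is at most $m/12+o(m)$. Markov's inequality shows that the expected number of isolated negative examples with $H_T\ge0$ is at most $m/6+o(m)$. In expectation, at least $m/12-o(m)$ points are therefore classified as negative. Hence $\mathrm{exc}(T)\ge1/144-o(1)$.

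**Part (iii).** For each sampled point $x$, let $n_x$ be its multiplicity and $\bar y_x$ its mean target. Put $A_t\doteq\frac1m\sum_xn_x(\bar y_x-H_t(x))^2$, so that $A_0\le1/4$. By (17), $\eta_t\ge\sqrt{A_t/m}$, and so

$$A_{t+1}=A_t-2\delta\eta_t+\delta^2\le A_t-2\delta\sqrt{A_t/m}+\delta^2 .$$

Thus $A_t$ falls by at least $\delta^2$ when $A_t\ge m\delta^2$, and never rises by more than $\delta^2$. Hence $A_T\le2m\delta^2$ for all $T\ge\delta^{-2}=m^{4/3}$.

An isolated negative example with $H_T\ge0$ contributes at least $1/(4m)$ to $A_T$. There are therefore at most $8m^{2/3}$ of them, and

$$\mathrm{exc}(T)\ge\frac{m/4-8m^{2/3}}{12m}=\frac1{48}-o(1).\qquad∎$$
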